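# Recovering Target Clusters by Swaps in Markov Decision Processes: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of agents in a Markov decision process (MDP) can divide its targets by repeatedly swapping and transferring them. The main theorem of Nawaz and Ornik asserts that their procedure of this kind recovers $m$ well-separated clusters of $n$ targets from every balanced initial partition. We show that the assertion holds exactly when $m\le2$ or $n=1$. In all other cases it fails on an undirected graph, however far apart the clusters are. We then show that the conclusion holds for all $m$ and $n$, under a weaker separation condition, if the procedure is preceded by swaps that lower the smaller of two agents' costs. The proof consists of one triangle inequality and one extremal choice. We also correct the condition under which the clusters form an optimal partition.

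**Index Terms.** Markov processes, task allocation, graph partitioning, local search.

## I. Introduction

Agents that cannot communicate during a mission must divide their targets before it starts. Nawaz and Ornik [1] study this problem for agents moving in an MDP. They adapt a heuristic of Vandermeulen, Groß and Kolling [2], in which two agents swap or transfer targets whenever this lowers the larger of their two costs. The main guarantee [1, Thm. 3] states that the heuristic finds well-separated clusters from any start with equally many targets per agent. A companion result [1, Thm. 2] states that these clusters form an optimal assignment.

The main guarantee cannot be proved at full strength, because it is false. Take three distant, equally spaced clusters $\{a_1,a_2\}$, $\{b_1,b_2\}$, $\{c_1,c_2\}$ and the assignment
$$\{a_1,b_2\},\qquad \{b_1,c_2\},\qquad \{c_1,a_2\}.$$
Any two agents together hold targets from all three clusters. However they redistribute them, one must still serve two clusters, and the heuristic never moves.

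We prove the published statement for all numbers of agents and targets for which it is true, and refute it for all others. We also prove its conclusion, under its original hypotheses, for a slightly modified algorithm. The central observation is that an agent serving several clusters gains by trading a target for a neighbor of its most central target. The argument in [1] estimates each swap through the matrix of agent–cluster counts, uses an additional upper bound on the distances between clusters, and follows the counts along a sequence of swaps. We need none of these steps.

Replacing a vertex by a copy of one with a better degree is the idea of Zykov's symmetrization [3], and our main lemma is an approximate, weighted form of it. Termination by lexicographic order is also standard; see, for example, [4]. Separated clusters can be found in many other ways, including farthest-first traversal [5], conic relaxations [6], and local search over cluster centers [7]. Our subject is the exchange procedure of [1] from an arbitrary balanced start. The experiments in [1] use a greedy initialization, and our counterexamples do not contradict them.

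Sections II and III give the model and the claim under study. Section IV treats optimality of the clusters. Section V contains the recovery proofs, Section VI the counterexamples, and Section VII the conclusion.

## II. Preliminaries

We write $P-y$ for $P\setminus\{y\}$ and $P+x$ for $P\cup\{x\}$.

### A. Markov Decision Process

A finite MDP has states $S$, actions $A$, and transition probabilities $\mathcal T(s,a,s')$. Every transition takes one unit of time, and policies may depend on the history. The MDP is *deterministic* if $\mathcal T$ takes only the values $0$ and $1$. As in [1], we assume the following throughout.

**Assumption 1.** Some stationary policy induces an irreducible Markov chain on $S$.

### B. Hitting Time and Cover Time

Fix an initial state $s_0$. Let $w(x,y)$ be the least expected time to reach $y$ from $x$. Let $C(P)$ be the least expected time to visit every state of $P\subseteq S$ from $s_0$.

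Both are values of finite stochastic shortest path problems with unit costs, the second on the state space $S\times2^P$. We use the standard facts about such problems [8]. The value is finite and is the unique solution of Bellman's equation that vanishes at the goal. A deterministic stationary policy is optimal exactly when it attains the minimum in that equation.

Concatenating policies gives $w(x,z)\le w(x,y)+w(y,z)$. Hence the round-trip time
$$d(x,y)=w(x,y)+w(y,x)$$
is a metric. We also put $u(x)=w(s_0,x)$.

## III. Problem Formulation

There are $m$ agents at $s_0$ and a set $\mathcal V\subseteq S$ of $mn$ targets. A *partition* divides $\mathcal V$ into parts $P_1,\dots,P_m$, one for each agent. It is *balanced* if every part has $n$ targets, and *optimal* if it minimizes $\max_i C(P_i)$. Partitions that differ only in the order of their parts are identified.

**Definition 1** ([1, Def. 5]). The targets are *clustered* by a balanced partition $\mathcal R=\{R_1,\dots,R_m\}$ if, under optimal policies, the hitting time lies almost surely in

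- $[w_c',w_c]$ between distinct targets of one cluster,
- $[w_l,w_l']$ between targets of different clusters,
- $[w_1,w_2]$ from $s_0$ to any target.

The constants are nonnegative, and $w_c\le w_l$.

We assume from now on that the targets are clustered. Our positive results use only the resulting bounds on the expectations $w(x,y)$. Put
$$\Delta=w_2-w_1,\qquad g=2w_l-\Delta .$$
A set of targets is *mixed* if it meets at least two clusters, and *pure* otherwise. Since there are as many clusters as agents, every partition other than $\mathcal R$ has a mixed part.

In place of $C(P)$, the heuristic uses the *cost*
$$L(P)=\frac{W(P)}{|P|},\qquad W(P)=\sum_{x\in P}u(x)+\sum_{\{x,y\}\subseteq P}d(x,y),$$
with $L(\emptyset)=0$. A *swap* exchanges one target of $P_i$ with one of $P_k$. A *transfer* moves one target between them, in either direction. Such a move is *improving* if it strictly lowers $\max\{L(P_i),L(P_k)\}$.

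We call [1, Alg. 2] the *max search*. In one pass it takes each pair of parts, records the larger of their costs, and tries the best swap and then the best transfer. Each is accepted if both resulting costs are below the recorded value. A fresh pass begins whenever $\max_iL(P_i)$ has decreased.

We need two properties of this procedure. It returns its input if no improving move exists. For $m=2$, it stops only when no improving move exists, and it does stop, since every earlier pass lowers the maximum cost.

**Recovery claim** ([1, Thm. 3]). *If*
$$w_l>3nw_c+w_c'+\frac{\Delta}{2},\tag{1}$$
*then the max search returns $\mathcal R$ from every balanced initial partition.*

Condition (1) implies $g>6nw_c$.

## IV. Optimal Partition for Clustered Targets

According to [1, Thm. 2], $\mathcal R$ is optimal whenever
$$w_l>(n-1)w_c+\Delta.\tag{2}$$
This is correct for deterministic MDPs. In general an extra factor of two is needed, as Section VI-C shows.

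**Proposition 1.** *The partition $\mathcal R$ is the unique optimal partition if $w_l>2\big((n-1)w_c+\Delta\big)$. For a deterministic MDP, (2) suffices.*

*Proof.* Visiting a cluster in a fixed order gives $C(R_j)\le w_2+(n-1)w_c$.

Any other partition has a part $P$ containing targets $x,y$ from different clusters. Let $T_x,T_y$ be their first visit times under a deterministic optimal policy for $P$. Name the targets so that $\theta=\Pr(T_x<T_y)\ge1/2$. In a deterministic MDP, $\theta=1$. Conditioning on the history up to $T_x$ gives
$$C(P)\ge\mathbb E[T_x]+\mathbb E[(T_y-T_x)^+]\ge w_1+\theta w_l.$$
Under either hypothesis, this exceeds $w_2+(n-1)w_c$. ∎

## V. Partitioning by Transfers and Swaps

### A. Replacing one target

For $x\in P$, define the *degree* $\delta_P(x)=\sum_{z\in P}d(x,z)$.

**Lemma 1.** *Let $x,y\in P$ lie in different clusters, and let $x'\notin P$ lie in the cluster of $x$. Then*
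$$W(P-y+x')-W(P)\le\delta_P(x)-\delta_P(y)+2(|P|-1)w_c-g .$$

*Proof.* The left side equals
$$u(x')-u(y)+\sum_{z\in P-y}d(x',z)-\delta_P(y).$$
We have $u(x')-u(y)\le\Delta$ and $d(x',z)\le d(x,z)+2w_c$. Finally,
$$\sum_{z\in P-y}d(x,z)=\delta_P(x)-d(x,y)\le\delta_P(x)-2w_l.\qquad∎$$

### B. Any number of agents

Lemma 1 lets one agent gain from a swap but says nothing about its partner. We therefore replace the maximum in the swap test by a minimum.

> **Min search.** Start from a balanced partition. While some swap between two parts $P_i,P_k$ strictly lowers $\min\{L(P_i),L(P_k)\}$, perform any such swap.

**Theorem 1.** *Let $m,n\ge1$ and*
$$w_l>(n-1)w_c+\frac{\Delta}{2}.\tag{3}$$
*From every balanced partition, every run of the min search terminates at $\mathcal R$.*

*Proof.* Each step replaces two costs by two new ones, one of which is below both old ones. The list of all costs, sorted in increasing order, therefore decreases lexicographically. So the search terminates, and the final partition is balanced.

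Suppose it is not $\mathcal R$. Let $P_i$ be a mixed part of least cost, let $x$ have the least degree in $P_i$, and let $y\in P_i$ lie in another cluster. As $|P_i|=n$, some target $x'$ in the cluster of $x$ belongs to another part $P_k$. That part has $n$ targets and contains $x'$ but not $x$, so it is mixed. Hence $L(P_i)\le L(P_k)$.

By Lemma 1 and (3), swapping $y$ with $x'$ changes $W(P_i)$ by at most $2(n-1)w_c-g<0$. This lowers $\min\{L(P_i),L(P_k)\}$, a contradiction. ∎

Each of (1) and (2) implies (3). In particular, the min search returns the optimal partition under either hypothesis of Proposition 1.

### C. The unmodified algorithm

The max search may perform transfers, so we must now allow parts of unequal size.

**Lemma 2.** *Suppose $g>2nw_c$. If $P$ is mixed and meets $R_j$, then $L(Q)<L(P)$ for every nonempty $Q\subseteq R_j$. Consequently, $\mathcal R$ admits no improving move.*

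*Proof.* Let $\beta$ be the minimum of $u$ on $R_j$. The triangle inequality gives $u\le\beta+w_c$ on $R_j$, so $L(Q)\le\beta+nw_c$.

Let $P$ have $q\ge1$ targets inside $R_j$ and $p\ge1$ outside. Since $u\ge\beta-\Delta$ on all targets,
$$L(P)\ge\beta+\frac{2pq\,w_l-p\Delta}{p+q}\ge\beta+\frac{pq}{p+q}\,g\ge\beta+\frac g2>L(Q).$$

A move between $R_i$ and $R_k$ either just exchanges the two parts or creates a part that meets both clusters. Such a part costs more than either cluster. ∎

**Corollary 1.** *For all $m$ and $n$, if $g>2nw_c$, then the min search followed by the max search returns $\mathcal R$ from every balanced partition. In particular, this holds under (1).*

*Proof.* The min search reaches $\mathcal R$ by Theorem 1, and the max search stays there by Lemma 2. ∎

With two agents, the preliminary min search is unnecessary.

**Theorem 2.** *The recovery claim holds if $m\le2$ or $n=1$.*

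*Proof.* If $m=1$ or $n=1$, the only balanced partition is $\mathcal R$, and Lemma 2 applies. Let $m=2$ and $n\ge2$. It suffices to find an improving move for every partition $\{P,Q\}\ne\mathcal R$, balanced or not. Put
$$p=|P\cap R_1|,\qquad q=|P\cap R_2|,\qquad X=\sum_{x\in P\cap R_1}\ \sum_{y\in P\cap R_2}d(x,y).$$

*Case 1: both parts are mixed.* Number the clusters so that $p\ge q$. By averaging, there are $x\in P\cap R_1$ and $y\in P\cap R_2$ with
$$\delta_P(x)\le2nw_c+X/p,\qquad\delta_P(y)\ge X/q\ge X/p .$$
Since $|P|\le2n$, Lemma 1 shows that replacing $y$ by any target of $Q\cap R_1$ changes $W(P)$ by at most $6nw_c-g<0$.

In $Q$ the clusters have opposite roles, because $n-q\ge n-p$. The same argument gives $y'\in Q\cap R_1$ whose replacement by any target of $P\cap R_2$ lowers $W(Q)$. Swapping $y$ and $y'$ lowers both costs.

*Case 2: one part is pure.* Say $Q\subsetneq R_2$, so that $p=n$, $1\le q\le n$, and $X\ge2nq\,w_l$. Choose $y\in P\cap R_2$ with $\delta_P(y)\ge X/q$. We have
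$$L(P)\le w_2+(n-1)w_c+\frac{X}{n+q}.$$
Using $n^2\ge n+q$, we obtain
$$u(y)+\delta_P(y)-L(P)\ge\frac{nX}{q(n+q)}-\Delta-(n-1)w_c\ge g-(n-1)w_c>0 .$$
Removing $y$ thus lowers $W(P)$ by more than $L(P)$, which means $L(P-y)<L(P)$. Lemma 2 gives $L(Q+y)<L(P)$. So transferring $y$ is improving. ∎

## VI. Counterexamples

### A. Layered graphs

For $n\ge2$, define a graph $G(h_1,\dots,h_m)$ as follows. Its *hub* is a clique of $m$ vertices, one of which is $s_0$. Its $j$th *arm* is a sequence of $h_j$ layers, each a clique of $n$ vertices. Consecutive layers are completely joined, and the first layer is completely joined to the hub. The last layer is the cluster $R_j$.

We regard the graph as a deterministic MDP whose actions move along edges. The distance is $1$ within a cluster, $h_j$ from $s_0$ to $R_j$, and $h_i+h_j$ between $R_i$ and $R_j$ for $i\neq j$.

Assumption 1 holds, even with a deterministic policy, because the graph has a Hamiltonian cycle. From the $j$th hub vertex, go out along arm $j$ using one vertex per layer, return through the remaining vertices of the arm, and continue to the next hub vertex.

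### B. Three or more agents

**Theorem 3.** *The recovery claim is false for every $m\ge3$ and $n\ge2$. It remains false if (1) is replaced by any lower bound on $w_l$ that depends only on $m,n,w_c,w_c'$ and $\Delta$.*

*Proof.* Take $G(h,\dots,h)$ with any $h\ge2n$. Then
$$w_c'=w_c=1,\qquad w_l=w_l'=2h,\qquad w_1=w_2=h.$$
So (1) holds, and $w_l$ can be arbitrarily large.

If a set of $p$ targets contains $e$ unordered pairs from different clusters, its cost is $h+p-1+(4h-2)e/p$. A mixed set has $e\ge p-1$, so its cost is at least
$$f(p)=h+p-1+(4h-2)\Big(1-\frac1p\Big).$$
The function $f$ is increasing.

Choose $r_i\in R_i$ and start from the balanced partition
$$P_i=R_i-r_i+r_{i+1},\qquad\text{indices modulo } m.$$
Every part has $e=n-1$ and hence cost $f(n)$.

Since $m\ge3$, any two parts together meet at least three clusters. After a swap, one of the two is therefore a mixed set of size $n$. After a transfer, the receiving part has size $n+1$ and is therefore mixed. In both cases some new cost is at least $f(n)$. No move is improving, and the max search returns the initial partition. ∎

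The returned partition has cover time at least $3h$, whereas $\mathcal R$ has cover time $h+n-1$. The ratio can thus be arbitrarily close to three.

The example locates the gap in [1]. With $n_i^j=|P_i\cap R_j|$, the proof there swaps a target of $P_i\cap R_j$ with one of $P_k\cap R_l$, for indices satisfying $n_i^j\le n_i^l$ and $n_k^l\le n_k^j$. For a swap between different parts and different clusters, this requires two parts that meet the same two clusters. The cyclic partition has no such pair. That proof also uses $w_l'\le w_l+2w_c$, which is not among its hypotheses. Our example satisfies this inequality, so assuming it does not restore the claim.

### C. Stochastic transitions

**Proposition 2.** *Conditions (1) and (2) together do not imply that $\mathcal R$ is optimal. The factor $2$ in Proposition 1 cannot be replaced by a smaller constant.*

*Proof.* Take $G(h,h,2h+3)$ with $n=2$ and $h\ge6$, and choose $r_1\in R_1$ and $r_2\in R_2$. At $s_0$, add an action that jumps to $r_1$ or $r_2$, each with probability $1/2$.

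Jumping and then following a shortest path takes expected time at least $h+1$ to a given target in $R_1\cup R_2$, and $3h+4$ to one in $R_3$. Both exceed the corresponding distance from $s_0$. Graph distance to a target therefore still solves Bellman's equation, and the optimal policies for a single target never jump. Hence Definition 1 holds with
$$w_c'=w_c=1,\qquad w_l=2h,\qquad \Delta=h+3.$$
Conditions (1) and (2) read $3h>17$ and $h>4$, so both hold.

No trajectory reaches $R_3$ before time $2h+3$, so $C(R_3)\ge2h+4$. On the other hand, one agent covers $R_1\cup R_2$ in $1+1+2h+1=2h+3$ steps by jumping first. The other two agents can each reach one target of $R_3$ in the same time. Thus $\mathcal R$ is not optimal. Finally,
$$\frac{w_l}{(n-1)w_c+\Delta}=\frac{2h}{h+4}\to2\qquad\text{as }h\to\infty.\qquad∎$$

## VII. Conclusion and Future Work

The recovery theorem of [1] holds as stated exactly when there are at most two agents or one target per cluster. For any number of agents, its conclusion is restored by first performing swaps that lower the smaller of two costs. Those swaps need only $w_l>(n-1)w_c+\Delta/2$, and their analysis rests on Lemma 1 alone.

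We have proved finite termination but no polynomial bound on the number of swaps. Such a bound, and an extension to clusters of unequal size, are natural next questions.
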